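# Testing for weak sharp minima at finitely many points

Claude

*Autonomous unpublished manuscript*

**Abstract:** A convex function has weak sharp minima exactly when a normal cone inclusion holds at every minimizer with a common constant. We ask how far these two requirements can be relaxed when the solution set is fixed and the objective is arbitrary. In finite dimensions, the constant may be allowed to vary if and only if finitely many minimizers already suffice. This happens exactly when the solution set is the intersection of finitely many of its translated tangent cones and lies within bounded distance of its recession cone. We also prove a local version, and show that the first equivalence fails in every infinite dimensional Banach space. We then count the points needed to estimate the modulus within a factor $\kappa>1$. For Euclidean polytopes with $m$ facets lying between concentric balls of radii $1$ and $R$, the worst case has order $m^{\lceil (R^2-1)/(\kappa^2-1)\rceil}$ in every sufficiently large fixed dimension. For combinatorial cubes in Euclidean $\mathbb R^n$, $n\ge2$, two points decide weak sharpness, while the worst case for every $\kappa\ge2$ is exactly $2^{n-1}+1$.

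**Keywords:** weak sharp minima, normal cone inclusion, tangent cone, error bounds, lower bounds

## 1. Introduction

Fix a real Banach space $X$ and a nonempty closed convex set $\bar S\subset X$, and put $d(y)=\operatorname{dist}(y\mid\bar S)$. Let $\mathcal F$ be the class of lower semi-continuous convex functions $f:X\to[0,+\infty]$ whose zero set is $\bar S$. Constraints are absorbed into $f$ by adding an indicator function. One calls $\bar S$ a set of *weak sharp minima* for $f\in\mathcal F$ with modulus $\alpha>0$ if

$$f(y)\ge\alpha\,d(y)\tag{1}$$

for all $y\in X$. It is a set of weak sharp minima *at* $\bar x\in\bar S$ if (1) holds near $\bar x$ for some $\alpha>0$.

The notion is due to Ferris (1988). Burke and Deng (2002), Theorem 2.3, extending Burke and Ferris (1993), show that (1) holds on $X$ if and only if the inclusion

$$\alpha\mathbb B^\circ\cap N_{\bar S}(x)\subset\partial f(x)\tag{2}$$

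holds at every $x\in\bar S$. Their Theorem 5.2 is a local counterpart. Both results use a single $\alpha$ at what is usually a continuum of points. The following definition measures how much of this is needed.

DEFINITION 1.1 *Say that $f$ passes at $x$ if (2) holds for some $\alpha>0$, which may depend on $x$. Let $\emptyset\ne E\subset\bar S$ and $\kappa\ge1$.*

1. *$E$ is a* test set *if $\bar S$ is a set of weak sharp minima for every $f\in\mathcal F$ that passes at each point of $E$. A* test set at $\bar x$ *is defined in the same way, using weak sharp minima at $\bar x$.*
2. *$E$ is a* $\kappa$-test set *if, for all $f\in\mathcal F$ and $\alpha>0$, the validity of (2) throughout $E$ implies $f\ge(\alpha/\kappa)d$.*

Thus the common constant in (2) can be dispensed with exactly when $\bar S$ is a test set for itself.

Several sufficient conditions are known. Burke and Deng observe that only boundary points matter. In reflexive spaces, their Theorem 6.5 confines attention to a bounded part of $\bar S$ when $\bar S$ is the sum of its recession cone and a bounded closed convex set. Zheng and Ng (2004, 2007) study (2) under the name *strong basic constraint qualification*. Keeping a common constant, they reduce it to subsets such as recession cores, and they show that one point suffices where $\bar S$ is locally a cone with that vertex. For residuals of finitely many differentiable convex inequalities no common constant is needed; see Li (1997) and Hu (2005). On the negative side, Example 3.5 of Burke and Deng (2002) and an example of Hu (2005) show that the basic constraint qualification at a single point need not give an error bound there. We are not aware of an earlier characterization of test sets, or of lower bounds on the size of $\kappa$-test sets.

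Section 2 translates Definition 1.1 into geometry. In Section 3 we characterize all test sets in finite dimensions and find that each contains a finite one. When there is no test set at $\bar x$, a Lipschitz function can pass at every minimizer and still grow arbitrarily slowly along a sequence tending to $\bar x$. Section 4 shows that this finiteness principle holds only in finite dimensional spaces. Sections 5 and 6 bound the size of $\kappa$-test sets for polytopes.

We follow the notation of Burke and Deng (2002). The closed unit balls of $X$ and $X^*$ are $\mathbb B$ and $\mathbb B^\circ$. The tangent, normal and recession cones are $T_{\bar S}(x)$, $N_{\bar S}(x)$ and $\bar S^\infty$. We write $s_+=\max\{s,0\}$.

## 2. Basic properties of test sets

For $x\in\bar S$ and $\emptyset\neq E\subset\bar S$, put

$$K_x=x+T_{\bar S}(x),\qquad d_x(y)=\operatorname{dist}(y\mid K_x),\qquad d_E=\sup_{x\in E}d_x .$$

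Since $\bar S\subset K_x$, we have $d_E\le d$. The dual formula for the distance to a cone (Burke and Deng, 2002, Theorem A.1, Part 3) reads

$$d_x(y)=\max\{\langle u,y-x\rangle\mid u\in\mathbb B^\circ\cap N_{\bar S}(x)\}.\tag{3}$$

LEMMA 2.1

1. *For $f\in\mathcal F$, inclusion (2) holds at $x$ if and only if $f\ge\alpha d_x$.*
2. *$E$ is a $\kappa$-test set if and only if $d\le\kappa d_E$.*
3. *A finite set $F$ with $d\le\kappa d_F$ on $X$ is a test set. If the inequality holds near $\bar x$, then $F$ is a test set at $\bar x$.*

*Proof.* Since $f(x)=0$, we have $u\in\partial f(x)$ if and only if $f\ge\langle u,\cdot-x\rangle$. Part 1 therefore follows from (3). It implies Part 3 and the sufficiency in Part 2.

For the necessity, take $0<\epsilon<1/\kappa$ and $f=\max\{d_E,\epsilon d\}\in\mathcal F$. This function satisfies (2) on $E$ with $\alpha=1$. Hence $f\ge d/\kappa$, which forces $d_E\ge d/\kappa$. ■

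REMARK. The function $f$ just used satisfies $d_E\le f\le d$, so $\partial f(x)=\partial d(x)$ for $x\in E$. Consider a deterministic procedure that sees the objective only through subdifferentials at finitely many points of $\bar S$, and always returns a valid modulus within a factor $\kappa$ of the best one. When run on $d$, it must inspect a $\kappa$-test set. The lower bounds below therefore also apply to adaptively chosen points.

The counterexamples in Sections 3 and 4 come from the next lemma.

LEMMA 2.2 *Let $y_k\in X$ and $\epsilon_k>0$ satisfy $\sup_k d_x(y_k)/\epsilon_k<\infty$ for each $x\in E$. Assume that $d(y_k)\to0$ or that $\bar S=\bigcap_{x\in E}K_x$. Then some 1-Lipschitz $f\in\mathcal F$ passes at each point of $E$ and satisfies $f(y_k)\le\epsilon_k$ for all $k$.*

*Proof.* Let $\mathcal G$ consist of the functions $d_x$, $x\in E$. If $d(y_k)\to0$, include also the functions $(d-1/j)_+$, $j\ge1$, each of which vanishes at all but finitely many $y_k$.

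The members of $\mathcal G$ are nonnegative, convex and 1-Lipschitz, and their common zero set is $\bar S$. For each $g\in\mathcal G$ choose $c_g\in(0,1]$ with $c_g\,g(y_k)\le\epsilon_k$ for all $k$. By Lemma 2.1, $f=\sup_{g\in\mathcal G}c_g\,g$ has the required properties. ■

## 3. A finiteness principle in finite dimensions

To apply Lemma 2.2 we need points outside $\bar S$ that eventually enter each of the cones $K_x$, $x\in E$. There may be uncountably many cones, so a diagonal argument is not enough. A related construction, for half-spaces in place of tangent cones, is given by the hidden sets of Banakh and Hetman (2011), whose absence characterizes sets that are polyhedral in their closed linear hull. Our argument is an induction on dimension.

LEMMA 3.1 *Let $X$ be finite dimensional and $\emptyset\ne E\subset\bar S$. Let $U_1\supset U_2\supset\cdots$ be open convex sets that meet $\bar S$. Suppose that*

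$$U_k\cap\bigcap_{x\in F}K_x\not\subset\bar S\tag{4}$$

*for every $k$ and every nonempty finite $F\subset E$. Then there are points $y_k\in U_k\setminus\bar S$ with $d(y_k)\to0$ such that, for each $x\in E$, we have $y_k\in K_x$ for all large $k$.*

*Proof.* We may use a Euclidean norm. All the sets $K_x$ lie in the affine hull of $\bar S$. We work in that hull, and so assume $\operatorname{int}\bar S\ne\emptyset$.

*Step 1: faces that miss a given finite set.* Let $I$ be the set of pairs $i=(k,F)$, directed by increasing $k$ and $F$. Given $i$, choose $y\notin\bar S$ in the left side of (4), and choose $e\in U_k\cap\operatorname{int}\bar S$. The open segment from $e$ to $y$ meets the boundary of $\bar S$ and lies in the open set

$$W=U_k\cap\bigcap_{x\in F}\operatorname{int}K_x .$$

The boundary of $\bar S$ is locally the graph of a convex function, so the points with a unique unit normal are dense in it (Rockafellar, 1970, Theorem 25.5). Choose such a point $z_i\in W$, with unit normal $u_i$, and put

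$$G_i=\{x\in\bar S\mid\langle u_i,x-z_i\rangle=0\}.$$

If $x\in G_i$, then $K_x\subset\{w\mid\langle u_i,w-z_i\rangle\le0\}$, so $z_i\notin\operatorname{int}K_x$. Hence $G_i\cap F=\emptyset$.

Fix an ultrafilter on $I$ containing all tails. We say "for most $i$" to mean "for all $i$ in some member of the ultrafilter". For each $x\in E$ and each $k$, we have $x\notin G_i$ and $z_i\in U_k$ for most $i$. Call a compact set $A\subset\bar S$ *avoided* if $A\cap G_i=\emptyset$ for most $i$. Finite unions of avoided sets are avoided.

*Step 2: every $E'\subset E$ is covered by countably many avoided sets.* We use induction on the dimension of the affine hull of $E'$, the empty set being trivial. Let $D\subset\bar S$ be the closed convex hull of $E'$, and put

$$L=\{x\in D\mid\lim_i\operatorname{dist}(x\mid G_i\cap D)=0\}.$$

The limit is along the ultrafilter, and the distance to the empty set is $+\infty$. Since each $G_i\cap D$ is convex, so is $L$.

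Fix a point of $E'$. For most $i$, the affine function $\langle u_i,\cdot-z_i\rangle$ is negative at that point. It is nonpositive on $D$, and is therefore negative on $\operatorname{ri}D$. So for most $i$ the set $G_i\cap D$ lies in the closed set $D\setminus\operatorname{ri}D$, and hence so does $L$. It follows that $\dim L<\dim D$ (Rockafellar, 1970, Corollary 6.3.3). The induction hypothesis thus applies to $E'\cap L$.

For $x\in D\setminus L$ there is $r>0$ with $\operatorname{dist}(x\mid G_i\cap D)>r$ for most $i$. The set $D\cap(x+r\mathbb B)$ is then avoided. By the Lindelöf property, countably many such sets cover $D\setminus L$. This completes the induction.

*Step 3: the sequence.* By Step 2 there are nonempty avoided sets $A_1\subset A_2\subset\cdots$ covering $E$. Given $k$, choose $i$ with $z_i\in U_k$ and $G_i\cap A_k=\emptyset$. We claim that $\bigcap_{x\in A_k}K_x$ is a neighborhood of $z_i$.

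Otherwise there are $w_j\to z_i$, $x_j\in A_k$ and unit vectors $v_j\in N_{\bar S}(x_j)$ with $\langle v_j,w_j-x_j\rangle>0$. Passing to a subsequence gives $x\in A_k$ and a unit vector $v\in N_{\bar S}(x)$ with $\langle v,z_i-x\rangle\ge0$. Since $z_i\in\bar S$, equality holds and $v\in N_{\bar S}(z_i)$. Then $v=u_i$ and $x\in G_i$, a contradiction.

For a small enough $t_k\in(0,1/k)$, the point $y_k=z_i+t_ku_i$ lies in $U_k$ and in every $K_x$ with $x\in A_k$. It satisfies $d(y_k)=t_k$, which proves the lemma. ■

We can now describe the local and the global test sets.

THEOREM 3.2 *Let $X$ be finite dimensional, $\bar x\in\bar S$ and $\emptyset\ne E\subset\bar S$. The following are equivalent.*

1. *$E$ is a test set at $\bar x$.*
2. *$E$ contains a finite test set at $\bar x$.*
3. *For some nonempty finite $F\subset E$, the sets $\bar S$ and $\bigcap_{x\in F}K_x$ coincide near $\bar x$.*

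*If these statements fail, then for every $\varphi:(0,\infty)\to(0,\infty)$ there are a 1-Lipschitz $f\in\mathcal F$ that passes at each point of $E$, and points $y_k\to\bar x$ outside $\bar S$, with $f(y_k)\le\varphi(d(y_k))$ for all $k$.*

*Proof.* [2 ⇒ 1]: This is immediate from the definition.

[1 ⇒ 3]: Suppose Statement 3 fails. Apply Lemma 3.1 to the open balls $U_k$ of radius $1/k$ about $\bar x$. Then apply Lemma 2.2 with $\epsilon_k=\varphi(d(y_k))$. This proves the last assertion, and the choice $\varphi(t)=t^2$ shows that Statement 1 fails.

[3 ⇒ 2]: Neither statement depends on the norm, so we take it to be Euclidean. Translate so that $0\in\operatorname{ri}\bar S$. Let $V$ be the span of $\bar S$, and choose $\rho>0$ with $\rho\mathbb B\cap V\subset\bar S$. We use the scaling argument of Robinson (1975).

Let $y\in V$ and $\delta=d_F(y)$. For each $x\in F$,

$$y\in K_x+\delta(\mathbb B\cap V)\subset K_x+(\delta/\rho)K_x=(1+\delta/\rho)K_x .$$

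Consequently

$$z:=\frac{y}{1+\delta/\rho}\in\bigcap_{x\in F}K_x,\qquad y=z+\frac{\delta}{\rho}\,z.\tag{5}$$

As $y\to\bar x$ we have $\delta\to0$ and $z\to\bar x$. So for $y\in V$ near $\bar x$ we have $z\in\bar S$ and $d(y)\le\kappa d_F(y)$, where $\kappa=\max\{1,(\|\bar x\|+1)/\rho\}$.

Adding to $y$ a vector $v\perp V$ increases both $d(y)^2$ and $d_F(y)^2$ by $\|v\|^2$. The inequality therefore holds on a neighborhood of $\bar x$ in $X$, and Lemma 2.1 applies. ■

THEOREM 3.3 *Let $X$ be finite dimensional and $\emptyset\ne E\subset\bar S$. The following are equivalent.*

1. *$E$ is a test set.*
2. *$E$ contains a finite test set.*
3. *There are a nonempty finite $F\subset E$ and $r>0$ such that*
$$\bar S=\bigcap_{x\in F}K_x\qquad\text{and}\qquad\bar S\subset\bar S^\infty+r\mathbb B .$$

*Proof.* The statements are invariant under translations and changes of norm, and [2 ⇒ 1] is immediate.

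[3 ⇒ 2]: Keep the normalization of the previous proof. In (5) we now have $z\in\bar S$ for every $y\in V$. Write $z=w+b$ with $w\in\bar S^\infty$ and $\|b\|\le r$. Then $z+(\delta/\rho)w\in\bar S$, so $d(y)\le r\delta/\rho$. As before, it follows that $d\le\max\{1,r/\rho\}\,d_F$ on $X$.

[1 ⇒ 3]: Suppose no finite $F\subset E$ gives the equality. Lemma 3.1 with $U_k=X$, followed by Lemma 2.2 with $\epsilon_k=d(y_k)^2$, shows that $E$ is not a test set. So the equality holds, and in particular $\bar S=\bigcap_{x\in E}K_x$.

Translate so that $0\in\bar S$. For $x,z\in\bar S$ we have $2z-x\in K_x$, and hence $d_x(2z)\le\|x\|$. Suppose $d(2z_k)\to\infty$ for some $z_k\in\bar S$. Lemma 2.2 with $y_k=2z_k$ and $\epsilon_k=1$ then contradicts Statement 1. Therefore $2\bar S\subset\bar S+r\mathbb B$ for some $r>0$.

Iterating gives $\bar S\subset2^{-k}\bar S+r\mathbb B$ for every $k$. For $z\in\bar S$, choose $w_k\in2^{-k}\bar S$ with $\|z-w_k\|\le r$. Any cluster point of $(w_k)$ lies in $\bar S^\infty$ and within distance $r$ of $z$. ■

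With $E=\bar S$, these theorems identify the finite dimensional solution sets for which the constant in (2) may depend on the point.

EXAMPLE 3.4 *In the space of symmetric matrices, let $\bar S=\{A\mid0\preceq A\preceq I\}$. This set is bounded and equals $K_0\cap K_I$, so $\{0,I\}$ is a test set. Polyhedrality is therefore not necessary.*

EXAMPLE 3.5 *Let $K=\{x\in\mathbb R^3\mid\sqrt{x_1^2+x_2^2}\le x_3\}$ and $F=\{0,(0,0,1)\}$.*

1. *$F$ is a test set for $K\cap\{x_3\le1\}$.*
2. *All tangent cones of $K\cap\{1/2\le x_3\le1\}$ are polyhedral, so this set has no test set at $\bar x=(3/4,0,3/4)$. It coincides near $\bar x$ with the set in Part 1. The existence of a test set at $\bar x$ thus depends on distant points of $\bar S$.*
3. *The set $K\cap\{x_3\le x_1+1\}$ equals $\bigcap_{x\in F}K_x$, so $F$ is a test set at each of its points. Its recession cone is the ray through $(1,0,1)$, and it contains $((s^2-1)/2,\,s,\,(s^2+1)/2)$ for every $s$. By Theorem 3.3 it has no global test set.*

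## 4. Failure of the principle in infinite dimensions

THEOREM 4.1 *Every infinite dimensional Banach space contains a closed convex set $\bar S\ni0$, with nonempty interior, that has a compact test set but no countable test set at $0$.*

*Proof.* Split a biorthogonal sequence into one singleton and infinitely many pairs. After rescaling, this gives a unit vector $e$, a functional $\tau\in X^*$, and bounded linear maps $A_n:X\to\mathbb R^2$ and $J_n:\mathbb R^2\to X$, $n\ge3$, with

$$\tau(e)=1,\quad A_ne=0,\quad\tau J_n=0,\quad A_nJ_m=\delta_{nm}I,\quad\|A_n\|\le1 .$$

Here $\mathbb R^2$ is Euclidean. Put $\rho_n=2^{-n}/\|J_n\|\le2^{-n}$. Let $\nu_{n,1},\dots,\nu_{n,n}$ be equally spaced on the unit circle, and define

$$\ell_{n,j}(x)=\langle\nu_{n,j},A_nx\rangle-\rho_n-\tau(x),\qquad g=\sup_{n,j}\ell_{n,j},\qquad\bar S=\{g\le0\}.$$

All these functions are Lipschitz with constant $M=1+\|\tau\|$. We have $g(0)=0$ and $g(y+se)=g(y)-s$. Hence $e\in\operatorname{int}\bar S$ and $d\le g_+$.

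*A compact test set.* For $\omega\in\prod_{n\ge3}\{1,\dots,n\}$, put

$$x_\omega=\sum_{n\ge3}\rho_nJ_n\nu_{n,\omega_n}.$$

The series converges uniformly in $\omega$, so these points form a compact set $E$. Moreover $x_\omega\in\bar S$ and $\ell_{n,\omega_n}(x_\omega)=0$ for all $n$.

Let $f\in\mathcal F$ pass at each point of $E$. Let $\beta_{n,j}$ be the largest $\beta\in[0,1]$ with $f\ge\beta\ell_{n,j}$. For each $n$, choose $\omega_n$ to minimize $\beta_{n,j}$ over $j$. At the resulting point $x_\omega$, inclusion (2) holds with some $\alpha\in(0,M]$. By (3),

$$f\ge\alpha d_{x_\omega}\ge(\alpha/M)\,\ell_{n,\omega_n}\quad\text{for all }n .$$

By the choice of $\omega$, every $\beta_{n,j}$ is at least $\alpha/M$. Since $f\ge0$, we obtain $f\ge(\alpha/M)g_+\ge(\alpha/M)d$.

*No countable test set at $0$.* Let $x\in\bar S$. Averaging $\ell_{n,j}(x)\le0$ over $j$ and letting $n\to\infty$ gives $\tau(x)\ge0$. Thus $\rho_n+\tau(x)>0$. A line meets a circle in at most two points, so for each $n$ at most two of the numbers $\ell_{n,j}(x)$ vanish.

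Now let $x_1,x_2,\ldots\in\bar S$. Given $k$, put $n=2k+1$ and choose $j$ with $\ell_{n,j}(x_i)<0$ for all $i\le k$. For small $t\in(0,1)$, the point

$$y_k=(1+t)\rho_nJ_n\nu_{n,j}$$

violates $\ell_{n,j}\le0$ and satisfies all the other defining inequalities. For $i\le k$, the points of the segment $[x_i,y_k]$ close to $x_i$ therefore lie in $\bar S$, so $y_k\in K_{x_i}$. Also $y_k\to0$. Lemma 2.2 with $\epsilon_k=d(y_k)^2$ shows that $\{x_1,x_2,\dots\}$ is not a test set at $0$. ■

Together with Theorem 3.3, this gives the following.

COROLLARY 4.2 *A Banach space is finite dimensional if and only if each of its closed convex subsets that has a test set has a finite one.*

## 5. The number of points needed to estimate the modulus

From now on $X=\mathbb R^n$ is Euclidean and $\bar S=P$ is a polytope with nonempty interior. The set $K_x$ is then defined by the inequalities active at $x$. By Theorem 3.3, one point on each facet gives a test set. Controlling the modulus can require many more points. Let $t_\kappa(P)$ be the least size of a $\kappa$-test set.

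The upper bound uses Maurey's sampling argument; see Pisier (1981).

LEMMA 5.1 *Let $\kappa>1$. If $P$ has at most $m$ facets and $\mathbb B\subset P\subset R\mathbb B$ with $R>1$, then $t_\kappa(P)\le m^k$, where $k=\lceil(R^2-1)/(\kappa^2-1)\rceil$.*

*Proof.* Write the facet inequalities as $\langle a_i,x\rangle\le1$, so that $\|a_i\|\le1$. For each $k$-tuple of facets with a common point, put one such point in $E$.

Let $y\notin P$ have projection $z$ on $P$. Then $y-z=su$, where $s>0$ and $u$ is a convex combination of the $a_i$ active at $z$. Since $\langle u,z\rangle=1$, we have $\|u\|\ge1/R$.

Draw $k$ of these $a_i$ independently, using the weights of the convex combination, and let $v$ be their mean. Then $\mathbb Ev=u$ and

$$\mathbb E\|v\|^2\le\|u\|^2+\frac{1-\|u\|^2}{k}\le\Big(1+\frac{R^2-1}{k}\Big)\|u\|^2\le\kappa^2\|u\|^2 .$$

The sampled facets contain $z$, so they contain a common point $x\in E$. We have $v\in N_P(x)$ and $\langle v,x\rangle=\langle v,z\rangle$. By (3), $\|v\|\,d_E(y)\ge s\langle v,u\rangle$. Taking expectations gives

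$$\kappa\|u\|\,d_E(y)\ge s\|u\|^2=\|u\|\,d(y).$$

Lemma 2.1 now shows that $E$ is a $\kappa$-test set. ■

The lower bounds of this section come from a single construction.

LEMMA 5.2 *Let $h,k,p$ be positive integers with $4\le2h\le n$ and $k\le h$. Let $r,\kappa>1$ satisfy*

$$1+(r^2-1)\frac{h-j}{j(h-1)}>\kappa^2\quad\text{for all integers }1\le j<k.\tag{6}$$

*Let $Q\subset\mathbb R^n$ be a polytope with $r\mathbb B\subset\operatorname{int}Q$. By adding $hp$ inequalities to those of $Q$, one can obtain a polytope $P\supset\mathbb B$ with*

$$t_\kappa(P)\ge\binom hk^{-1}\Big(\frac p2\Big)^k .$$

*Proof.* Choose $\kappa'>\kappa$ for which (6) still holds. In an $h$-dimensional subspace $H$, take a unit vector $e$ and unit vectors $s_1,\dots,s_h\perp e$ forming a regular simplex centered at $0$. Thus $\langle s_i,s_l\rangle=-1/(h-1)$ for $i\ne l$. The unit vectors

$$a_i=r^{-1}e+\sqrt{1-r^{-2}}\;s_i$$

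form a basis of $H$, and their mean is $e/r$. Let $b_1,\dots,b_h$ be orthonormal in $H^\perp$.

Let $\Theta$ be a set of $p$ numbers in $(0,\epsilon)$, with $\epsilon<1$ to be chosen. Define

$$a_{i,\theta}=(\cos\theta)a_i+(\sin\theta)b_i,\qquad P=\{x\in Q\mid\langle a_{i,\theta},x\rangle\le1\text{ for }i\le h,\ \theta\in\Theta\}.$$

The $a_{i,\theta}$ are unit vectors, so $\mathbb B\subset P$. At any point and for any $i$, at most two of the inequalities $(i,\theta)$ are active.

For $\omega\in\Theta^h$, let $z_\omega$ be the point in the span of the $a_i$ and $b_i$ with

$$\langle a_i,z_\omega\rangle=\cos\omega_i,\qquad\langle b_i,z_\omega\rangle=\sin\omega_i\qquad(i\le h).$$

Put $u_\omega=h^{-1}\sum_ia_{i,\omega_i}$. As $\epsilon\to0$, we have $z_\omega\to re$ and $u_\omega\to e/r$, uniformly in $\omega$. Fix $\epsilon$ so small that

$$z_\omega\in\operatorname{int}Q,\qquad\langle u_\omega,e\rangle>(\kappa/\kappa')\|u_\omega\|\qquad\text{for all }\omega .$$

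Since $\langle a_{i,\theta},z_\omega\rangle=\cos(\theta-\omega_i)$, the point $z_\omega$ lies in $P$, and its active inequalities are exactly the $(i,\omega_i)$. In particular $u_\omega\in N_P(z_\omega)$. For $\delta>0$, the point $y=z_\omega+\delta e$ therefore satisfies

$$d(y)>\delta\kappa/\kappa'.\tag{7}$$

Let $x\in P$. Let $J$ be the set of $i$ for which $(i,\omega_i)$ is active at $x$, and suppose $j=|J|<k$. If $j=0$, put $w=0$. Otherwise let $\bar a$ be the mean of the $a_i$, $i\in J$, and put $w=\bar a/(r\|\bar a\|^2)$. Since $\|\sum_{i\in J}s_i\|^2=j(h-j)/(h-1)$,

$$\|w\|^{-2}=r^2\|\bar a\|^2=1+(r^2-1)\frac{h-j}{j(h-1)}>\kappa'^2 .$$

By symmetry $\langle a_i,\bar a\rangle=\|\bar a\|^2$ for $i\in J$. Hence $e-w$ is orthogonal to $a_i$ and $b_i$ for these $i$.

The point $y-\delta w=z_\omega+\delta(e-w)$ thus satisfies the inequalities $(i,\omega_i)$, $i\in J$. For small $\delta$, chosen independently of $J$, it also satisfies every inequality that is slack at $z_\omega$. These two groups include all inequalities active at $x$. So $y-\delta w\in K_x$, and $d_x(y)\le\delta/\kappa'$.

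By (7) and Lemma 2.1, a $\kappa$-test set must contain, for each of the $p^h$ choices of $\omega$, a point with $|J|\ge k$. One point serves at most $\binom hk2^kp^{h-k}$ choices. The bound follows. ■

THEOREM 5.3 *Fix $n\ge4$ and $R,\kappa>1$, and put*

$$h=\lfloor n/2\rfloor,\qquad q=\frac{R^2-1}{\kappa^2-1}.$$

*Let $T(m)$ be the largest value of $t_\kappa(P)$ over polytopes $P\subset\mathbb R^n$ with at most $m$ facets and $\mathbb B\subset P\subset R\mathbb B$. There are $c,C>0$, depending only on $n,R,\kappa$, such that for all large $m$*

$$c\,m^{\lceil qh/(q+h-1)\rceil}\le T(m)\le C\,m^{\min\{\lceil q\rceil,\,h\}}.\tag{8}$$

*In particular:*

1. *If $n$ is sufficiently large in terms of $q$, then $T(m)$ has exact order $m^{\lceil q\rceil}$.*
2. *If $q>(h-1)^2$, then $T(m)$ has exact order $m^{\lfloor n/2\rfloor}$.*

*Proof.* The vertices form a 1-test set by Lemma A.1. By the upper bound theorem of McMullen (1970), an $n$-polytope with at most $m$ facets has $O(m^h)$ vertices for fixed $n$. With Lemma 5.1, this proves the upper estimate.

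Let $k=\lceil qh/(q+h-1)\rceil$, so that $1\le k\le h$. Every integer $1\le j<k$ satisfies $j(h-1)<q(h-j)$, which is (6) with $r=R$. Hence (6) also holds for some $r\in(1,R)$. Fix a polytope $Q\subset R\mathbb B$ with $r\mathbb B\subset\operatorname{int}Q$, and let $m_0$ be its number of facets. Lemma 5.2 with $p=\lfloor(m-m_0)/h\rfloor$ gives the lower estimate.

Finally, $qh/(q+h-1)$ tends to $q$ as $h\to\infty$, and so eventually exceeds $\lceil q\rceil-1$. It exceeds $h-1$ exactly when $q>(h-1)^2$. This gives Parts 1 and 2. ■

The cost can be exponential in $n$ even when the number of facets is linear in $n$ and the ratio of the radii is polynomial.

COROLLARY 5.4 *For all $n\ge4$ and $\kappa>1$ there is a polytope $P\subset\mathbb R^n$ with at most $6n$ facets such that $\mathbb B\subset P\subset\kappa n^{3/2}\mathbb B$ and $t_\kappa(P)\ge2^{n-1}$.*

*Proof.* In Lemma 5.2 take $k=h=\lfloor n/2\rfloor$, $r=\kappa h$, $p=8$ and $Q=[-2r,2r]^n$. Condition (6) holds because $r^2-1>(\kappa^2-1)(h-1)^2$. The resulting bound is $4^h\ge2^{n-1}$. ■

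REMARKS

1. In the range of Part 2 of Theorem 5.3, accepting the loss of a factor $\kappa$ saves nothing, in worst-case order, over testing every vertex.
2. For intermediate values of $q$ and $h$, the two exponents in (8) can differ. We do not determine the exact order there.

## 6. An exact count for combinatorial cubes

THEOREM 6.1 *Let $n\ge2$ and $\kappa\ge2$. Every polytope $P\subset\mathbb R^n$ combinatorially equivalent to the $n$-cube has a test set of two points. The largest value of $t_\kappa(P)$ over these polytopes is $2^{n-1}+1$.*

*Proof.* Each facet contains one of any two opposite vertices, so the first assertion follows from Theorem 3.3.

*Upper bound.* Call a vertex $v$ *narrow* if any two nonzero vectors of $T_P(v)$ make an angle less than $\pi/3$. Every triangle has an angle of at least $\pi/3$, so at most two vertices are narrow. The graph of $P$ is bipartite, with classes of size $2^{n-1}$. Hence there is a set $E$ of at most $2^{n-1}+1$ vertices that contains one class and all narrow vertices. We show that $d\le2d_E$.

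Let $y\notin P$. By Lemma A.1 there are a vertex $v$ and a unit vector $u\in N_P(v)$ with $d(y)=\langle u,y-v\rangle$. If $v\in E$, then $d(y)\le d_E(y)$ by (3).

Otherwise, all neighbors of $v$ lie in $E$, and there are unit vectors $w_1,w_2\in T_P(v)$ at an angle $2\theta\ge\pi/3$. Put $w=(w_1-w_2)/\|w_1-w_2\|$, so that $\langle w,w_1\rangle=-\langle w,w_2\rangle=\sin\theta$. The set $\{s\mid u+sw\in N_P(v)\}$ is an interval $[-s_2,s_1]$ with

$$0\le s_i\le-\langle u,w_i\rangle/\sin\theta .$$

Since $\|w_1+w_2\|=2\cos\theta$, we get $s_1+s_2\le2\cot\theta$. Therefore $s_1s_2\le\cot^2\theta\le3$.

Let $s$ be a random variable with mean zero and values in $\{-s_2,s_1\}$. Then $\mathbb E\|u+sw\|^2=1+s_1s_2\le4$. Each value of $u+sw$ lies on the boundary of $N_P(v)$, so it is orthogonal to some edge $[v,x]$ and belongs to $N_P(x)$. As $x\in E$, formula (3) gives

$$\langle u+sw,y-v\rangle\le\|u+sw\|\,d_E(y).$$

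Taking expectations yields $d(y)\le2d_E(y)$.

*Lower bound.* We use the following result of Goldfarb (1994); see also Amenta and Ziegler (1999). There is a combinatorial $n$-cube $G\subset\mathbb R^n$ whose image $\Pi$ under the projection $\pi$ onto the first two coordinates is a polygon with $2^n$ vertices. Thus $\pi$ is a bijection between the two vertex sets.

Translate so that $0\in G$, and fix adjacent vertices $v_1,v_2$ of $\Pi$. For $i=1,2$, choose an affine function $\ell_i$ that is nonnegative on $\Pi$ and vanishes there only at $v_i$. Then $\ell=\ell_1+\ell_2$ is positive on $\Pi$.

The projective map $x\mapsto x/\ell(\pi x)$ commutes with $\pi$ and preserves the combinatorial types of $G$ and $\Pi$. It turns $\ell_1/\ell$ into an affine function. After applying this map and rotating the plane, we may assume that $v_1$ and $v_2$ are the unique minimizer and maximizer of the first coordinate on $\Pi$.

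Now multiply the second coordinate, in both $G$ and $\Pi$, by a small positive number. Apply Lemma A.1 to $\Pi$ and its projection on the first axis. By Parts 2 and 3, every $\kappa$-test set of vertices of the rescaled polygon contains $v_1$ and $v_2$, and it meets every edge. The other $2^n-2$ vertices are paired off by $2^{n-1}-1$ disjoint edges. Such a set therefore has at least $2^{n-1}+1$ points.

Finally, multiply the remaining $n-2$ coordinates by a sufficiently small positive number. By Parts 1 and 3 of Lemma A.1, the resulting combinatorial cube $P$ has $t_\kappa(P)\ge2^{n-1}+1$. ■

## A Test sets for polytopes

LEMMA A.1 *Let $P$ be a polytope with nonempty interior in a Euclidean space, and let $\kappa\ge1$.*

1. *For $y\notin P$ there are a vertex $v$ and a unit vector $u\in N_P(v)$ with $d(y)=\langle u,y-v\rangle$. The vertices form a 1-test set, and some smallest $\kappa$-test set consists of vertices.*
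2. *Every $\kappa$-test set meets every facet.*
3. *Let $\pi$ be the orthogonal projection onto a subspace $Y$, and put $L_\epsilon=\pi+\epsilon(I-\pi)$. For all small $\epsilon>0$ the following holds. If $E$ is a set of vertices of $P$ and $L_\epsilon E$ is a $\kappa$-test set for $L_\epsilon P$, then $\pi E$ is a $\kappa$-test set for $\pi P$ in $Y$.*

*Proof.* 1. Let $z$ be the projection of $y$ on $P$, put $u=(y-z)/d(y)$, and let $v$ be a vertex maximizing $\langle u,\cdot\rangle$. Then $\langle u,v\rangle=\langle u,z\rangle$, which gives the formula. By (3), the vertices form a 1-test set. If $v$ is a vertex of the smallest face containing $x$, then $K_v\subset K_x$. So $v$ can replace $x$ in any $\kappa$-test set.

2. Suppose $E$ misses a facet. A point $y\notin P$ close to a relative interior point of that facet violates only the inequality of that facet. Hence $d_E(y)=0<d(y)$.

3. There are finitely many sets of vertices. It therefore suffices to treat one set $E$ for which the hypothesis holds along a sequence $\epsilon\to0$. For $y\in Y$ and these $\epsilon$,

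$$\operatorname{dist}(y\mid\pi P)\le\operatorname{dist}(y\mid L_\epsilon P)\le\kappa\max_{x\in E}\operatorname{dist}(y\mid L_\epsilon K_x).$$

Since $L_\epsilon z\to\pi z$ for each $z$, the upper limit of the right side is at most $\kappa\max_{x\in E}\operatorname{dist}(y\mid\pi K_x)$. As $\pi K_x=\pi x+T_{\pi P}(\pi x)$, Lemma 2.1 completes the proof. ■

## References

AMENTA, N. and ZIEGLER, G.M. (1999) Deformed products and maximal shadows of polytopes. *Contemporary Mathematics*, **223**, 57–90.

BANAKH, T. and HETMAN, I. (2011) A "hidden" characterization of polyhedral convex sets. *Studia Mathematica*, **206**, 63–74.

BURKE, J.V. and DENG, S. (2002) Weak sharp minima revisited, Part I: basic theory. *Control and Cybernetics*, **31**, 439–469.

BURKE, J.V. and FERRIS, M.C. (1993) Weak sharp minima in mathematical programming. *SIAM J. Control and Optim.*, **31**, 1340–1359.

FERRIS, M.C. (1988) *Weak Sharp Minima and Penalty Functions in Mathematical Programming.* PhD thesis, University of Cambridge.

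GOLDFARB, D. (1994) On the complexity of the simplex method. In *Advances in Optimization and Numerical Analysis*, Kluwer, 25–38.

HU, H. (2005) Characterizations of the strong basic constraint qualifications. *Mathematics of Operations Research*, **30**, 956–965.

LI, W. (1997) Abadie's constraint qualification, metric regularity, and error bounds for differentiable convex inequalities. *SIAM J. Optimization*, **7**, 966–978.

MCMULLEN, P. (1970) The maximum numbers of faces of a convex polytope. *Mathematika*, **17**, 179–184.

PISIER, G. (1981) Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique, Exposé V.

ROBINSON, S.M. (1975) An application of error bounds for convex programming in a linear space. *SIAM J. Control*, **13**, 271–273.

ROCKAFELLAR, R.T. (1970) *Convex Analysis.* Princeton University Press.

ZHENG, X.Y. and NG, K.F. (2004) Metric regularity and constraint qualifications for convex inequalities on Banach spaces. *SIAM J. Optimization*, **14**, 757–772.

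ZHENG, X.Y. and NG, K.F. (2007) Metric subregularity and constraint qualifications for convex generalized equations in Banach spaces. *SIAM J. Optimization*, **18**, 437–460.
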